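# THE MAXIMAL INVARIANT PREDICTOR SOLVES THE OUT-OF-DISTRIBUTION PROBLEM FOR TYPICAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Out-of-Distribution (OOD) problem asks for the decision rule with the smallest worst-case cost over a family of environments. The Maximal Invariant Predictor (MIP) is the most informative feature whose relation to the label is the same in all environments. Existing theorems connect the two when the environments are strong enough to make all other features useless. We remove this requirement for typical costs.

Suppose that the label is continuous and that the environment can be chosen separately for each label value. Cut the label into $k$ classes, and draw an $N\times k$ cost matrix with independent Zipf entries. If $N\to\infty$ and $N\le k^{1+o(1)}$, the optimal worst-case cost is

$$\log\frac{k}{\log N}-\gamma-\sup_{\Phi\text{ invariant}} I(Y;\Phi)+o(1)$$

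in probability, where $\gamma$ is Euler's constant. No causal graph or restriction on the features is needed, and the shifts may be arbitrarily weak. We prove counterparts for Gaussian costs and for random perturbations of a given loss. The exponent $1$ is sharp. Beyond it, we obtain an exact value that interpolates between invariance and distributional robustness.

## 1 INTRODUCTION

A predictor is often deployed under conditions that differ from those of its training data. If $\mathcal A$ is the family of possible environments, the usual goal is to solve

$$\min_{A}\ \max_{\epsilon\in\mathcal A}\ \mathrm{Cost}(A\mid\epsilon) \tag{1}$$

over decision rules $A$. A large literature approaches (1) through features whose relation to the label does not change (Peters et al., 2016; Arjovsky et al., 2019). Following a suggestion of Huszár (2019), Koyama & Yamaguchi (2020) studied the objective

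$$\max_{\Phi}\ I(Y;\Phi)\quad\text{subject to}\quad P(Y\mid\Phi,\epsilon)=P(Y\mid\Phi)\ \text{ for all }\epsilon. \tag{2}$$

They named its solution the MIP, and asked when (2) solves (1).

Their answer has two hypotheses. One variable must generate all invariant features. Some invariant feature must also be *controllable*: the environment can be adjusted so that nothing else in the input predicts the label. Controllability is the serious restriction. If a spurious feature varies but stays useful in every environment, then for a fixed loss it can beat every invariant predictor. In that situation it is unclear why one should solve (2) at all.

We show that (2) gives the value of (1) in this situation too, if the cost function is typical. We draw the cost function at random, as one draws a code in Shannon's theory. Both the invariance constraint and the mutual information then emerge from (1). Our contributions are as follows.

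1. For Zipf costs, the value of (1) is asymptotically an explicit constant minus the value of (2). Every nearly optimal rule implicitly computes an approximate MIP.
2. For Gaussian costs, (1) reduces to (2) with mutual information of order two.
3. For any bounded loss with finitely many actions, a random perturbation that is negligible in each fixed environment turns (1) into risk minimization over invariant features.
4. For finitely generated families, we compute the value for every polynomial number of actions. The guarantee for the MIP ends where the actions polynomially outnumber the classes.

Section 2 gives the setting and Section 3 the main results. Section 4 treats larger action sets, and Section 5 gives examples and limitations. All proofs are in the Appendix.

## 2 NOTATIONS AND PROBLEM SETTING

**Notation.** An environment $\epsilon$ is a law $P_\epsilon$ of $(X,Y)$, with expectation $\mathbb E_\epsilon$. The input $X$ lies in an arbitrary measurable space. We assume throughout that

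- $Y$ is uniform on $(0,1]$ in every environment;
- $I_\epsilon(X;Y)<\infty$ in every environment;
- the laws of $X$ have densities with respect to one probability measure.

A real label with a fixed continuous law can be made uniform by its distribution function. A *feature* is a measurable function of $X$ and an independent random seed. We write $f_\Phi$ and $f_X$ for the conditional densities of $Y$ given $\Phi$ and given $X$. Put $\langle g,h\rangle=\int_0^1gh$ and $\mathrm{Ent}(g)=\int_0^1 g\log g$, so that $I(Y;\Phi)=\mathbb E\,\mathrm{Ent}(f_\Phi)$.

**Formal problem statement.** There are $N$ actions and $k$ classes. Given an $N\times k$ matrix $C$, action $a$ costs $C_a(y)=C(a,\lceil ky\rceil)$. A *rule* $A$ is a feature with values in $\{1,\dots,N\}$, chosen with knowledge of $C$ and $\mathcal A$. The value of the OOD problem is

$$V(C)=\inf_A\ \sup_{\epsilon\in\mathcal A}\ \mathbb E_\epsilon\,C_A(Y).$$

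**Label-wise assumption.** The *splice* of $\epsilon$ and $\epsilon'$ along a Borel set $B$ is the environment

$$P_\epsilon(\,\cdot\,\cap\{Y\in B\})+P_{\epsilon'}(\,\cdot\,\cap\{Y\notin B\}).$$

We call $\mathcal A$ **label-wise** if it is closed under splicing. Consider predicting a patient's age from a scan. If two scanners are possible, then so is a hospital that uses one scanner for some ages and the other for the rest. This is a basic way in which spurious correlations arise. The assumption says nothing about how different the scanners are.

**Invariant features.** Let $\mathcal I$ be the set of features $\Phi$ for which one version of $f_\Phi$ is valid in all environments. A value $z$ of a finite-valued feature is **stable** if $P_\epsilon(\Phi=z)$ does not depend on $\epsilon$.

**Lemma 2.1.** *Let $\mathcal A$ be label-wise.*

1. *If $z$ is stable, then $P_\epsilon(\Phi=z,\,Y\in B)$ does not depend on $\epsilon$. Hence a finite-valued feature with only stable values is in $\mathcal I$.*
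2. *If $\Phi\in\mathcal I$, the law of $(f_\Phi,Y)$ does not depend on $\epsilon$. Hence finite-valued functions of $f_\Phi$ have only stable values.*

The value of (2) is therefore well defined and finite:

$$\Lambda=\sup_{\Phi\in\mathcal I}I(Y;\Phi).$$

**Random costs.** We use $\mathbf P$ and $\mathbf E$ for the randomness of $C$. The terms "whp" (with probability tending to one), $o_P$ and $O_P$ refer to $\mathbf P$ as $k\to\infty$, with $\mathcal A$ fixed. A **Zipf matrix** has independent entries with $\mathbf P(C(a,j)>t)=1/t$ for $t\ge1$. We put

$$L=\log N,\qquad b_k=\log(k/L)-\gamma .$$

## 3 THEORY

### 3.1 RELATED THEORETICAL WORKS

Rojas-Carulla et al. (2018) prove worst-case optimality over all distributions that share a given conditional law. Koyama & Yamaguchi (2020) isolate controllability as the property behind such arguments, and extend them to nonlinear features. Christiansen et al. (2022) use interventions that remove confounding. Kühne et al. (2026) prove that the stable blanket is worst-case optimal under strong interventions, and show by examples that such conditions cannot in general be dropped.

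In anchor regression (Rothenhäusler et al., 2021), exact invariance appears when the size of the shift tends to infinity. Risk extrapolation (Krueger et al., 2021) has a similar limit.

These works fix the loss and require powerful environments. We allow arbitrarily weak shifts, provided they can depend on the label, and take the loss to be typical. We know of no earlier result that identifies the value of (2) with an OOD value when controllability fails.

### 3.2 THE VALUE OF THE OOD PROBLEM

**Theorem 3.1.** *Let $\mathcal A$ be label-wise. Let $C$ be a Zipf matrix with $N\to\infty$ and $N\le k^{1+o(1)}$. Then*

$$V(C)=b_k-\Lambda+o_P(1). \tag{3}$$

*Moreover:*

*(a) For $\Phi\in\mathcal I$, the rule $\arg\min_a\langle C_a,f_\Phi\rangle$ has worst-case cost $b_k-I(Y;\Phi)+o_P(1)$. It is thus OOD optimal up to $o_P(1)$ if and only if $\Phi$ is a MIP.*

*(b) Fix $\delta>0$ and $\epsilon_0\in\mathcal A$. There are a finite set $\mathcal R$ and maps $\tau_k:\{1,\dots,N\}\to\mathcal R$, depending on $C$, with the following property. If the rules $A_k$ have worst-case cost $V(C)+o_P(1)$, then $\Phi_k=\tau_k(A_k)$ satisfies $I_{\epsilon_0}(Y;\Phi_k)\ge\Lambda-\delta$ whp, and*

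$$P_\epsilon(\Phi_k=r,\,Y\in B)-P_{\epsilon'}(\Phi_k=r,\,Y\in B)=o_P(1)$$

*for all fixed $r,B,\epsilon,\epsilon'$.*

The theorem includes square cost matrices. It assumes neither controllability nor a common generator of $\mathcal I$. The MIP is chosen before the costs are drawn, yet it competes with all rules chosen afterwards.

The strength of the shifts plays no role. Fix $\epsilon_0\in\mathcal A$ and replace each $P_\epsilon$ by $(1-t)P_{\epsilon_0}+tP_\epsilon$. For every $t\in(0,1]$, the stable values and $\Lambda$ are unchanged.

The mechanism has two parts. First, an action that is cheap on average behaves at coarse resolution like a density forecast under the logarithmic loss. This produces the mutual information.

Second, there are far fewer than $k$ cheap actions, and each is very expensive on a few classes of its own. Suppose an environment can raise the frequency with which a rule uses a group of these actions. Using that environment on just those classes adds a multiple of $\log k$ to the cost. This outweighs any finite gain in information, and produces the constraint.

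### 3.3 OTHER COSTS

The invariance constraint does not depend on heavy tails. A Gaussian matrix has a uniformly distributed direction, so the next theorem describes all but a vanishing fraction of the unit sphere of cost matrices. Let

$$I_2(Y;\Phi)=2\log\mathbb E\|f_\Phi\|_2$$

be Sibson's (1969) mutual information of order two.

**Theorem 3.2.** *Let $\mathcal A$ be label-wise, with $\mathbb E_\epsilon\|f_X\|_2<\infty$ for every $\epsilon$. Let $C$ have independent standard Gaussian entries, with $N\to\infty$ and $N\le k^{1+o(1)}$. Then*

$$V(C)=-\sqrt{\frac{2\log N}{k}}\ \Big(\exp\Big\{\tfrac12\sup_{\Phi\in\mathcal I}I_2(Y;\Phi)\Big\}+o_P(1)\Big).$$

If one invariant feature generates all the others, it maximizes both $I$ and $I_2$.

We can also start from a loss of our choice, such as the classification error.

**Theorem 3.3.** *Let $\mathcal A$ be label-wise. Fix $N$ and a bounded measurable loss $\ell(a,y)$. Let $C$ be a Zipf matrix, let $\sigma_k\to0$ with $\sigma_k\log k\to\infty$, and put*

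$$\ell_k(a,y)=\ell(a,y)+\sigma_k\big(C_a(y)-\log k\big).$$

*In each fixed environment, $\sup_A|\mathbb E_\epsilon\ell_k(A,Y)-\mathbb E_\epsilon\ell(A,Y)|=o_P(1)$. However,*

$$\inf_A\sup_\epsilon\mathbb E_\epsilon\,\ell_k(A,Y)=\inf_{\Phi\in\mathcal I}\mathbb E\min_a\langle\ell(a,\cdot),f_\Phi\rangle+o_P(1).$$

The right side is the best risk of an invariant predictor under the original loss. Invariance is thus the optimal protection against rare, large costs with which the environment may be correlated.

## 4 FROM INVARIANCE TO DISTRIBUTIONAL ROBUSTNESS

With many more actions than classes, a rule can hedge by randomizing among cheap actions. We now compute the price of hedging.

We also allow shifts that cannot depend on the label. The *hull* of finitely many environments consists of all environments that select one of them measurably for each $y$. Let $\mathcal A$ be a finite union of hulls, and call a value stable if its probability is constant on each hull. In the decomposition of Koyama & Yamaguchi (2020), the choice of hull plays the role of $\mathcal E_\phi$, and the choice within it that of $\mathcal E_\psi$.

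For $\theta\in[0,\infty]$, define

$$\Lambda_\theta=\sup_{\Phi,\,q}\ \inf_{\epsilon\in\mathcal A}\ \mathbb E_\epsilon\big[\log q_\Phi(Y)-\theta\,\mathbf 1\{\text{the value of }\Phi\text{ is not stable}\}\big].$$

Here $\Phi$ is finite-valued, and each $q_z$ is a density with bounded logarithm. When $\theta=\infty$, all values must be stable.

**Theorem 4.1.** *Let $\mathcal A$ be a finite union of hulls. Suppose their generators have bounded densities with respect to $\lambda\otimes dy$, for a probability measure $\lambda$. Let $C$ be a Zipf matrix with $N\to\infty$ and $N=k^{\rho+o(1)}$, where $0\le\rho<\infty$. Then*

$$V(C)=b_k-\Lambda_\theta+o_P(1),\qquad \theta=\begin{cases}\infty,&\rho\le1,\\[2pt] \log\dfrac{\rho}{\rho-1},&\rho>1.\end{cases}$$

For a single hull, $\Lambda_\infty=\Lambda$. At the other end, $\Lambda_0$ is the best worst-case logarithmic score of a finite-valued forecast, and $\Lambda_0-\theta\le\Lambda_\theta\le\Lambda_0$. Invariance and distributional robustness are therefore the two extremes of one problem. Between them, each use of an unstable prediction costs $\theta$.

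## 5 EXAMPLES AND LIMITATIONS

**Colored MNIST.** Consider the two-bit version of this task (Kamath et al., 2021). The binary target is $\mathbf 1\{Y>1/2\}$, and the rest of $Y$ is an individual attribute on which costs may depend. The shape bit and the color bit are independent noisy copies of the target. Shape is flipped with probability $0.25$. Let $\mathcal A$ be the hull of the environments that flip color with probabilities $0.1$ and $0.2$.

Suppose a stable value is output with probability $\phi(\text{shape},\text{color})$. By Lemma 2.1, $\phi(\text{shape},1)-\phi(\text{shape},0)$ has mean zero given either target value. The shape channel is invertible, so $\phi$ ignores color. Hence shape is a MIP, and $\Lambda\approx0.131$.

Color has classification error at most $0.2$ in every environment. Thus controllability fails, and the MIP is not OOD optimal for the unperturbed classification error. It is nevertheless asymptotically optimal in Theorems 3.1, 3.2 and 3.3.

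**The exponent is sharp.** For $l=1,\dots,n$, let environment $l$ set $X=\lceil nY\rceil$ with probability $1/2$, and $X=l$ otherwise. In their hull, a stable value has the same probability at every input, so $\Lambda=0$. The forecasts

$$q_x(y)=\tfrac12+\tfrac n2\mathbf 1\{\lceil ny\rceil=x\}$$

give $\Lambda_\theta\ge\frac12\log(n/4)-\theta$. For every $\rho>1$, (3) therefore fails when $n$ is large.

**Limitations.** The label-wise assumption cannot simply be removed. A finite family is a union of one-element hulls, and Theorem 4.1 then gives $\Lambda_0$. The results are asymptotic, and for Zipf costs the penalty on non-invariance grows only logarithmically in $k$. They concern population objectives, and do not address learning $\mathcal I$ from data.

## 6 OTHER RELATED WORKS

Separate uncertainty sets for the classes are standard in robust testing (Huber & Strassen, 1973; Fauß et al., 2021). For a given loss, Grünwald & Dawid (2004) characterize robust decisions through maximum entropy. Fröhlich & Williamson (2024) stress that robust forecasts depend on the loss. Tsipras et al. (2019) show that small label-aware perturbations can overwhelm weakly predictive features.

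Several devices in our proofs come from elsewhere. The appearance of entropy in weighted sums of variables with tail $1/t$ is classical. It is used for St. Petersburg games by Csörgő & Simons (2006), and for data sketches by Clifford & Cosma (2013). Our hedging rule is a likelihood encoder (Song et al., 2016). The adversary for Gaussian costs uses the superposition idea of associative memories (Hopfield, 1982).

# APPENDIX

## A INVARIANT FEATURES

*Proof of Lemma 2.1.* Let $\epsilon''$ be the splice that uses $\epsilon$ on $B$ and $\epsilon'$ elsewhere. Part 1 follows from

$$P_{\epsilon''}(\Phi=z)-P_{\epsilon'}(\Phi=z)=P_\epsilon(\Phi=z,Y\in B)-P_{\epsilon'}(\Phi=z,Y\in B).$$

For part 2, take $B=(0,t]$ and $F_t=\int_0^tf_\Phi$. For bounded measurable $h$, the variable $h(f_\Phi)(\mathbf 1_B(Y)-F_t)$ has mean zero under $\epsilon''$. Splitting this mean over $B$ and its complement gives

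$$\mathbb E_\epsilon[h(f_\Phi)F_t(1-F_t)]=\mathbb E_{\epsilon'}[h(f_\Phi)F_t(1-F_t)].$$

Integrate over $t$. The weight $\int_0^1F_t(1-F_t)\,dt$ is a strictly positive function of $f_\Phi$, so the two laws of $f_\Phi$ agree. The conditional law of $Y$ given $f_\Phi$ is also common. ∎

Below, a *pair* means two environments in $\mathcal A$, taken from the same hull in the setting of Section 4.

Let $\mathcal R$ be finite. An $\mathcal R$-valued feature is described by its conditional probabilities given $X$. These form a weak\* compact subset of $L^\infty(\mu)^{\mathcal R}$, where $\mu$ dominates the laws of $X$. For bounded $h$, the map $\Phi\mapsto\mathbb E_\epsilon h(\Phi,Y)$ is weak\* continuous.

**Lemma A.1.** *Let $\mathcal H\subseteq\mathcal R$, and let $T$ be a weak\* continuous function of the feature. Suppose $T(\Phi)<t$ whenever all values in $\mathcal H$ are stable. Then there are $\eta>0$ and finitely many pairs such that $T(\Phi)<t$ whenever*

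$$|P_\epsilon(\Phi=r)-P_{\epsilon'}(\Phi=r)|\le\eta$$

*for these pairs and all $r\in\mathcal H$.*

*Proof.* The compact set $\{T\ge t\}$ is covered by the open sets $\{|P_\epsilon(\Phi=r)-P_{\epsilon'}(\Phi=r)|>\eta\}$, over all pairs, $r\in\mathcal H$ and $\eta>0$. Take a finite subcover. ∎

## B THREE LEMMAS ON ZIPF COSTS

Throughout, $N\le k^{O(1)}$. In Lemmas B.1 and B.2, also $N\to\infty$. Put $\kappa=0$ if $N\le k^{1+o(1)}$, and $\kappa=1-1/\rho=e^{-\theta}$ if $N=k^{\rho+o(1)}$ with $\rho>1$.

Let $g_j$ be the mean of a function $g$ over class $j$, so that $\langle C_a,g\rangle=k^{-1}\sum_jC(a,j)g_j$.

The Laplace transform of an entry is $\varphi(s)=\int_1^\infty e^{-st}t^{-2}dt$. The standard expansion of the exponential integral is

$$-\varphi'(s)=-\gamma-\log s+\int_0^s\frac{1-e^{-t}}t\,dt. \tag{4}$$

Integrating, we obtain

$$\varphi(s)\le1+s\log s-(1-\gamma)s\qquad(s\ge0), \tag{5}$$

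$$\log\varphi(s)=s\log s-(1-\gamma)s+O(s^2\log^2s)\qquad(s\to0). \tag{6}$$

### B.1 Forecasts can be implemented by actions

**Lemma B.1.** *Let $q$ be a density with bounded logarithm, let $0<t<1$, and put $c^*=b_k+\log(1/t)-\log q$.*

1. *Given $\eta>0$ and finitely many bounded functions $g$, whp some row satisfies $\langle C_a-c^*,g\rangle\le\eta$ for all of them.*
2. *If $t<\kappa$, some convex combination $\bar C$ of the rows satisfies $\int(\bar C-c^*)_+=o_P(1)$.*

*Proof.* Put $s_j=tLq_j/k$. Let $\tilde{\mathbf P}$ be the law of a row tilted by the likelihood ratio

$$w_a=\prod_j e^{-s_jC(a,j)}/\varphi(s_j).$$

The entries remain independent. By (4), and by direct integration for the second moment, uniformly in $j$,

$$\tilde{\mathbf E}\,C(a,j)=b_k+\log(1/t)-\log q_j+o(1),\qquad \tilde{\mathbf E}\,C(a,j)^2=O(k/L). \tag{7}$$

Also $\log q_{\lceil ky\rceil}\to\log q(y)$ in $L^1$.

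By (6), $\tilde{\mathbf E}\,w_a^h=N^{t(1+h)\log(1+h)+o(1)}$ for fixed $h>0$. Given $t'>t$, Markov's inequality with small $h$ yields $c>0$ such that, for large $k$,

$$\tilde{\mathbf P}(w_a>N^{t'})\le N^{-c}. \tag{8}$$

For part 1, take $t<t'<1$. By (7), $\langle C_a-c^*,g\rangle$ has mean $o(1)$ and variance $O(1/L)$ under $\tilde{\mathbf P}$. So the required event has $\tilde{\mathbf P}$-probability tending to one. By (8), its $\mathbf P$-probability is eventually at least $N^{-t'}/2$. It therefore occurs whp in one of the $N$ independent rows.

For part 2, take $t<t'<\kappa$ and put $\hat w_a=w_a\mathbf 1\{w_a\le N^{t'}\}$. The average $N^{-1}\sum_a\hat w_a$ has mean in $[1-N^{-c},1]$ and variance at most $N^{t'-1}$. It thus equals $1+O_P(k^{-c'})$ for some $c'>0$.

The average $N^{-1}\sum_a\hat w_aC(a,j)$ has mean at most $\tilde{\mathbf E}\,C(a,j)$ and variance $O(kN^{t'-1})=o(1)$, uniformly in $j$. Hence

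$$\int\Big(N^{-1}\sum_a\hat w_aC_a-c^*\Big)_+=o_P(1).$$

Normalizing the weights changes this by $O_P(k^{-c'}\log k)$. ∎

### B.2 Actions are no better than forecasts

Fix $0<\delta\le1/5$ and truncate the costs: $C'=\min\{C,\,k/(\delta L)\}$. Truncation increases $\varphi$ by at most $\delta L/k$. So (5), the bound $1+x\le e^x$ and Jensen's inequality give, for every $g\ge0$,

$$\mathbf E\exp\{L\langle b_k-C'_a,g\rangle\}\le\exp\Big\{L\Big[\int(g\log g-g)+\delta\Big]\Big\}. \tag{9}$$

Without truncation, (9) holds with $\delta=0$. Its derivation is valid for any $L>0$, with $b_k=\log(k/L)-\gamma$.

Cut $(0,1]$ into $m$ equal *blocks*. Average $b_k-C'_a$ over each block, and round up to the grid $\{\log\delta+i\delta:i=0,1,\dots\}$. The resulting step function $r_a$ is the *type* of action $a$. It depends only on row $a$.

Let $\mathcal R$ be the finite set of types with $\int e^r\le1+5\delta$. Call $r\in\mathcal R$ *heavy* if $\int e^r\ge\kappa+5\delta$, and *light* otherwise.

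**Lemma B.2.**

1. *For fixed $m$, there is $c>0$ such that whp all types lie in $\mathcal R$, and at most $k^{1-c}$ actions have a heavy type.*
2. *Let $p^1,\dots,p^n$ be densities of environments with respect to $\lambda\otimes dy$, where $\lambda$ is a probability measure and each $p^l\log^+p^l$ is integrable. For every sufficiently large fixed $m$, whp*

$$\mathbb E_\epsilon C_A(Y)\ge b_k-\mathbb E_\epsilon\,r_A(Y)-6\delta \tag{10}$$

*for all rules $A$ and all environments $\epsilon$ that use one $p^l$ on each block.*

*Proof of part 1.* For a type $r$, put $g=e^r\mathbf 1\{r>\log\delta\}$. If $r_a=r$, then $\langle b_k-C'_a,g\rangle\ge\int g\log g-\delta\int g$. Also $\int g\ge\int e^r-\delta$. By (9) and Markov's inequality,

$$\mathbf E\,\#\{a:r_a=r\}\le N^{\,1+2\delta-(1-\delta)\int e^r}.$$

For $r\notin\mathcal R$, the exponent is below $-\delta$. These bounds are summable over the grid, and their sum tends to zero by dominated convergence.

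For heavy $r$, we have $\int e^r\le2$, so the exponent is at most $1-\kappa-\delta$. Since $N^{1-\kappa-\delta}\le k^{1-\delta+o(1)}$, Markov's inequality finishes part 1.

*Proof of part 2.* Let $\bar p=\max_lp^l$, and let $p$ be one of the $n^m$ blockwise combinations. For a constant $M$, let $h$ be the block average in $y$ of $\min(p,M)$. Write $p=h+g^+-g^-$, where $g^\pm$ are the positive and negative parts of $p-h$. Then $g^+\le\bar p$ and $g^-\le M$. We bound the three terms for each fixed $x$.

Since $h$ and $r_a$ are constant on blocks and $r_a\ge\log\delta$,

$$\langle b_k-C'_a,h\rangle\le\langle r_a,\min(p,M)\rangle\le\langle r_a,p\rangle+\log(1/\delta)\int(\bar p-M)_+. \tag{11}$$

Apply (9) to $g^+/\delta$ and take a union bound over the $N=e^L$ rows. This gives

$$\max_a\langle b_k-C'_a,g^+\rangle\le\delta(1+\delta)+\int g^+\log^+(\bar p/\delta)+\xi_x, \tag{12}$$

where $\xi_x\ge0$ and $\mathbf P(\xi_x>t)\le e^{-Lt}$.

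For $g^-$, note that

$$\mathbf E\,C'(a,j)=b_k+1+\gamma+\log(1/\delta),\qquad \mathbf E\,C'(a,j)^2\le2k/(\delta L).$$

The variables $W_j=LC'(a,j)g^-_j/(\delta k)$ lie in $[0,M/\delta^2]$. Using $e^{W}\le1+W+\frac12e^{M/\delta^2}W^2$, we get

$$\mathbf E\exp\{(L/\delta)\langle C'_a-b_k,g^-\rangle\}\le\exp\Big\{(L/\delta)K\int g^-\Big\},$$

where $K=1+\gamma+\log(1/\delta)+M\delta^{-2}e^{M/\delta^2}$. A union bound gives

$$\max_a\langle C'_a-b_k,g^-\rangle\le\delta+K\int g^-+\xi'_x, \tag{13}$$

where $\xi'_x\ge0$ has the same tail bound as $\xi_x$.

Now choose $M$ so that

$$\log(1/\delta)\iint(\bar p-M)_+\le\delta,\qquad\iint(\bar p-M)_+\log^+(\bar p/\delta)\le\delta/2 .$$

Let $\Delta$ be the pointwise maximum over $l$ of the absolute difference between $\min(p^l,M)$ and its block average. Then $\Delta\to0$ in $L^1$ as $m\to\infty$. Also $g^-\le\Delta$ and $g^+\le(\bar p-M)_++\min(\Delta,\bar p)$. By dominated convergence, for large $m$ and every blockwise combination,

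$$\iint g^+\log^+(\bar p/\delta)\le\delta,\qquad K\iint g^-\le\delta .$$

Finally, $\mathbf E\int(\xi_x+\xi'_x)\,d\lambda\le2/L\to0$. Adding (11)–(13) and integrating gives

$$\int\max_a\langle b_k-C'_a-r_a,\;p(x,\cdot)\rangle\,d\lambda(x)\le5\delta+\delta^2+o_P(1).$$

Since $C\ge C'$ and there are finitely many $p$, (10) follows. ∎

### B.3 Rare actions must be used invariantly

**Lemma B.3.** *Let $S$ be a set of actions in which the membership of $a$ is determined by $a$ and row $a$. Suppose $|S|\le k^{1-c}$ whp, where $0<c<1$. Fix a pair $\epsilon,\epsilon'$ and $\eta>0$. There is $\eta'>0$ such that whp every rule with worst-case cost at most $(1+\eta')\log k$ satisfies*

$$|P_{\epsilon'}(A\in S)-P_\epsilon(A\in S)|\le\eta .$$

*Proof.* Fix $1-c<u<v<1$. Let $J_a=\{j:C(a,j)\ge k^u\}$ for $a\in S$, and $J_a=\emptyset$ otherwise. Put $J=\bigcup_aJ_a$ and $J_{-a}=\bigcup_{a'\ne a}J_{a'}$. The set $J_{-a}$ is independent of row $a$.

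By Chernoff's bound, whp no row has more than $2k^{1-u}$ entries of size at least $k^u$. So whp $|J|\le2k^{2-c-u}=o(k/\log k)$.

Fix either environment and $0\le\alpha<\beta<1$. We claim that whp, for all $a$ and all $x$ outside a set of probability $o(1)$,

$$\frac1k\sum_{j\notin J_{-a}}(f_x)_j\,C(a,j)\,\mathbf 1\{k^\alpha\le C(a,j)<k^\beta\}\ \ge\ (\beta-\alpha-o(1))\log k. \tag{14}$$

To see this, replace $f_x$ by $g=\min(f_x,\log k)$ and condition on the other rows. The sum then has mean at least

$$(\beta-\alpha)\log k\,\Big(\int g-|J_{-a}|\,\frac{\log k}k\Big).$$

Its terms are independent and nonnegative, and their second moments sum to at most $s=k^{\beta-1}\log^2k$. By $e^{-z}\le1-z+z^2/2$ and Chernoff's method, it falls below its mean by $1$ with probability at most $e^{-1/(2s)}$. Take a union bound over $a$ and integrate over $x$. Since $\int g\to1$ for almost every $x$, the claim follows.

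Now use $\epsilon'$ on the classes in $J$, and $\epsilon$ elsewhere. This splice belongs to $\mathcal A$. Its cost is the $\epsilon$-cost outside $J$ plus the $\epsilon'$-cost inside $J$. Apply (14) three times:

- For $a\notin S$, we have $J=J_{-a}$. Use $(\alpha,\beta)=(0,v)$ under $\epsilon$.
- For $a\in S$, the classes outside $J_{-a}$ with $C(a,j)<k^u$ are outside $J$. Use $(0,u)$ under $\epsilon$.
- For $a\in S$, the classes with $C(a,j)\ge k^u$ are inside $J$. Use $(u,v)$ under $\epsilon'$.

Costs are nonnegative, so we may discard the exceptional inputs. Uniformly over rules, the cost in the splice is at least

$$\Big[v+(v-u)\big(P_{\epsilon'}(A\in S)-P_\epsilon(A\in S)\big)-o(1)\Big]\log k .$$

Choose $v$ so close to $1$ that $v+(v-u)\eta>1+\eta'$ for some $\eta'>0$. This bounds the difference from above. Exchanging $\epsilon$ and $\epsilon'$ bounds it from below. ∎

## C PROOFS FOR ZIPF COSTS

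### C.1 The upper bounds in Theorems 3.1 and 4.1

Take a finite-valued $\Phi$ and densities $q_z$ as in the definition of $\Lambda_\theta$. We construct a rule.

If $z$ is stable, Lemma 2.1 shows that $g(y)=P_\epsilon(\Phi=z\mid Y=y)$ is one of finitely many functions, each bounded by $1$. Play the row given by Lemma B.1(1) for $q_z$ and these functions, with $t$ close to $1$.

If $z$ is not stable, then $\kappa>0$. Randomize according to Lemma B.1(2), with $t$ close to $\kappa$. Since $Y$ is always uniform, the error in that lemma contributes $o_P(1)$ uniformly over environments.

For any $\eta>0$, we obtain whp a rule whose cost in every environment is at most

$$b_k-\mathbb E_\epsilon\big[\log q_\Phi(Y)-\theta\,\mathbf 1\{\text{the value of }\Phi\text{ is not stable}\}\big]+\eta .$$

Thus $V(C)\le b_k-\Lambda_\theta+o_P(1)$.

Now let $\mathcal A$ be label-wise and $\Phi\in\mathcal I$. Finite-valued functions $\Psi$ of $f_\Phi$ have only stable values, and the supremum of $I(Y;\Psi)$ over them is $I(Y;\Phi)$. The densities $q_\Psi=(1-\eta)f_\Psi+\eta$ have bounded logarithms, and

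$$\mathbb E\log q_\Psi(Y)\ge I(Y;\Psi)+\log(1-\eta).$$

The rule in Theorem 3.1(a) costs $\mathbb E\min_a\langle C_a,f_\Phi\rangle$ in every environment. This is no more than the cost of any rule based on $\Psi$. The upper bounds in (a) and (3) follow.

### C.2 The rest of Theorem 3.1

By (9) without truncation, every density $g$ satisfies

$$\mathbf P\big(\min_a\langle C_a,g\rangle<b_k-\mathrm{Ent}(g)-t\big)\le e^{-Lt}.$$

So the expected shortfall below $b_k-\mathrm{Ent}(g)$ is at most $1/L$. Integrating over $g=f_\Phi$ proves the lower bound in (a).

For (3), fix $\epsilon_0$ and $\delta$. Apply Lemma B.2 to this one environment, with $\lambda$ its law of $X$. For an $\mathcal R$-valued feature $\Phi$, write $\Phi(Y)$ for its value evaluated at $Y$. Let $\Phi'$ be obtained by merging all light types into one value.

We use Gibbs' inequality $\langle r,g\rangle\le\mathrm{Ent}(g)+\log\int e^r$. Apply it with $g=f_\Phi$ on heavy types, and with $g=f_X$ on light types. Since $\kappa=0$, this gives

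$$\mathbb E_{\epsilon_0}\Phi(Y)\le I_{\epsilon_0}(Y;\Phi')+\omega(\delta), \tag{15}$$

where

$$\omega(\delta)=5\delta+\mathbb E_{\epsilon_0}\big(\mathrm{Ent}(f_X)+\log5\delta\big)_+ .$$

Finite mutual information implies $\omega(\delta)\to0$ as $\delta\to0$.

If all heavy types are stable, so is the merged value. Then $\Phi'\in\mathcal I$, and the right side of (15) is at most $\Lambda+\omega(\delta)$. Apply Lemma A.1 to $T(\Phi)=\mathbb E_{\epsilon_0}\Phi(Y)$, with $\mathcal H$ the heavy types and $t=\Lambda+\omega(\delta)+\delta$.

By Lemmas B.2(1) and B.3, whp the resulting finitely many conditions hold for $\Phi=r_A$, for every rule $A$ of worst-case cost at most $\log k$. By (10), every such rule satisfies

$$\mathbb E_{\epsilon_0}C_A(Y)\ge b_k-\Lambda-\omega(\delta)-7\delta .$$

All other rules have worst-case cost above $\log k\ge b_k$. Letting $\delta\to0$ proves (3).

For (b), let $\tau_k(a)$ be the type of $a$, with all non-heavy types merged. By (3), (10) and (15),

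$$I_{\epsilon_0}(Y;\Phi_k)\ge\Lambda-6\delta-\omega(\delta)-o_P(1).$$

This gives the information bound after decreasing $\delta$. For invariance, apply Lemma B.3 to $\epsilon'$ and the splice of $\epsilon,\epsilon'$ along $B$, as in the proof of Lemma 2.1(1). This treats each heavy type, and the merged value follows by subtraction. ∎

### C.3 The lower bound in Theorem 4.1

Let $M$ bound the densities $p^l$ of all generators, and apply Lemma B.2 to these densities.

We first compare blockwise splices with all splices. Every $r\in\mathcal R$ satisfies $r^2\le\log^2\delta+2e^r$. Hence $\|r\|_2^2\le\log^2\delta+4$, whatever $m$ is. The block averages of each $p^l$ converge to $p^l$ in $L^2$.

By Cauchy–Schwarz, for large $m$, replacing the generators by their block averages changes $\mathbb E_\epsilon\Phi(Y)$ by at most $\delta$. This holds uniformly over splices and $\mathcal R$-valued features. After the replacement, the infimum over a hull is attained by choosing one generator per block. Therefore

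$$T(\Phi):=\min_{\text{blockwise }\epsilon\in\mathcal A}\mathbb E_\epsilon\Phi(Y)\le\inf_{\epsilon\in\mathcal A}\mathbb E_\epsilon\Phi(Y)+2\delta .$$

Suppose all heavy types are stable, and put $q_r=e^r/\int e^r$. A heavy type satisfies $r\le\log q_r+5\delta$. For light types there are two cases.

- If $\kappa>0$, then $r\le\log q_r-\theta+5\delta/\kappa$.
- If $\kappa=0$, then $\int r_+\le\int e^r\le5\delta$. Light types thus contribute at most $5M\delta$ to $\mathbb E_\epsilon\Phi(Y)$. Merge them into one stable value with forecast $q=1$.

In both cases $T(\Phi)\le\Lambda_\theta+O(\delta)$, with a constant depending only on $\kappa$ and $M$.

The function $T$ is weak\* continuous. As in Section C.2, Lemmas A.1, B.2(1) and B.3 show that whp $T(r_A)\le\Lambda_\theta+O(\delta)$ for every rule of worst-case cost at most $\log k$. By (10), $V(C)\ge b_k-\Lambda_\theta-O(\delta)$ whp. Let $\delta\to0$. ∎

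### C.4 Proof of Theorem 3.3

Use (9) with $L=1$. Then $C'=C$ with probability at least $1-N\delta$. For $Z=\langle\log k-\gamma-C'_a,f_x\rangle$, we have

$$\mathbf Ee^Z\le e^{\mathrm{Ent}(f_x)},\qquad \mathbf EZ=-1-\gamma-\log(1/\delta).$$

The first bound gives $\mathbf EZ_+\le\mathrm{Ent}(f_x)+1$. Hence

$$\mathbf E|Z|\le2\,\mathrm{Ent}(f_x)+3+\gamma+\log(1/\delta).$$

Integrating over $x$ shows that $\mathbb E_\epsilon|\langle C_a,f_X\rangle-\log k|=O_P(1)$. Since $N$ is fixed and $\sigma_k\to0$, the first assertion follows.

Let $v^*$ be the infimum over $\mathcal I$ in the theorem. By Lemma 2.1, it equals the infimum of $\mathbb E\,\ell(A,Y)$ over rules with only stable values. Each such rule has the same $\ell_k$-risk in every environment. The first assertion therefore bounds the OOD value by $v^*+o_P(1)$.

Conversely, suppose a rule has worst-case $\ell_k$-risk at most $v^*+1$. Since $\ell$ is bounded, its worst-case $C$-cost is at most

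$$\log k+O(1/\sigma_k)=(1+o(1))\log k.$$

Apply Lemma B.3 to each set $S=\{a\}$, and Lemma A.1 to $T(A)=-\mathbb E_{\epsilon_0}\ell(A,Y)$. For every $\delta>0$, whp all such rules satisfy $\mathbb E_{\epsilon_0}\ell(A,Y)\ge v^*-\delta$. The first assertion completes the proof. ∎

## D PROOF FOR GAUSSIAN COSTS

Put $\sigma=\sqrt{2L/k}$ and $\Gamma=\sup_{\Phi\in\mathcal I}\mathbb E\|f_\Phi\|_2$. For $g\in L^2$, the variables $\langle C_a,g\rangle$ are independent centered Gaussians. Their variance is at most $\|g\|_2^2/k$, and is asymptotic to it. The standard bounds on Gaussian maxima give

$$\min_a\langle C_a,g\rangle=-\sigma(\|g\|_2+o_P(1)),\qquad\mathbf E\max_a|\langle C_a,g\rangle|\le2\sigma\|g\|_2. \tag{16}$$

The second bound does not require independence.

**Upper bound.** Let $\Phi\in\mathcal I$. By martingale convergence in the Hilbert space $L^2$, some finite-valued function $\Psi$ of $f_\Phi$ has $\mathbb E\|f_\Psi\|_2$ arbitrarily close to $\mathbb E\|f_\Phi\|_2$. By Lemma 2.1 and (16), the best rule based on $\Psi$ costs $-\sigma(\mathbb E\|f_\Psi\|_2+o_P(1))$ in every environment. So $V(C)\le-\sigma(\Gamma-o_P(1))$.

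**Types.** Fix $\epsilon_0$ and $\delta\in(0,1)$. Let $\Pi$ denote averaging over $m$ blocks, where $m$ is chosen so that $\mathbb E_{\epsilon_0}\|f_X-\Pi f_X\|_2\le\delta^2$. The variable $k\|\Pi C_a\|_2^2$ is stochastically dominated by $\chi^2_m$. Hence

$$\mathbf P(\|\Pi C_a\|_2>t\sigma)\le N^{-t^2+o(1)}.$$

Whp, all the functions $-\Pi C_a/\sigma$ thus lie in the ball of radius $1+\delta$ of an $m$-dimensional space. At most $k^{1-c}$ of them have norm above $\delta$, for some $c>0$.

Call those actions heavy, and let $r_a$ be a nearest point to $-\Pi C_a/\sigma$ in a fixed finite $\delta$-net of the ball. Give all other actions one separate type, with $r_a=0$. By (16) and Markov's inequality, with probability at least $1-2\delta-o(1)$, all rules satisfy

$$\mathbb E_{\epsilon_0}C_A(Y)\ge-\sigma\big(\mathbb E_{\epsilon_0}r_A(Y)+\delta+\delta\,\mathbb E_{\epsilon_0}\|f_X\|_2\big). \tag{17}$$

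If a type-valued feature $\Phi$ has only stable values, Cauchy–Schwarz gives $\mathbb E_{\epsilon_0}\Phi(Y)\le(1+\delta)\Gamma$.

**Invariance.** The type of $C_a$ depends only on its orthogonal projection $C_a^\parallel$ onto a fixed subspace of $\mathbb R^k$ of dimension at most $m$. Condition on these projections. Let $S$ be the set of actions of one heavy type, which we may assume nonempty. Write

$$G=|S|^{-1/2}\sum_{a\in S}(C_a-C_a^\parallel),\qquad C_a=C_a^\parallel+\mathbf 1\{a\in S\}\,|S|^{-1/2}G+R_a .$$

Conditionally, the $R_a$ are centered Gaussian vectors, jointly independent of $G$. Each has covariance at most the identity.

Given a pair $\epsilon,\epsilon'$, use $\epsilon'$ on the classes where $G>0$, and $\epsilon$ elsewhere. We bound the three parts of the cost in this splice, uniformly over rules.

- Whp $\max_a\|C_a^\parallel\|_2\le2\sigma$, so these terms contribute $O_P(\sigma)$.
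- Given $G$, the second bound in (16) applies to the $R_a$, so they contribute $O_P(\sigma)$.
- Adding an independent Gaussian vector of dimension at most $m$ makes $G$ standard. So its positive and negative parts satisfy $\mathbf E|\langle G^\pm,g\rangle-(2\pi)^{-1/2}|\le(1+\sqrt m)\|g\|_2/\sqrt k$ for every density $g$.

Apply the last bound with $g=f_X$. The cost in the splice is then at least

$$\frac{P_{\epsilon'}(A\in S)-P_\epsilon(A\in S)}{\sqrt{2\pi|S|}}-O_P(\sigma).$$

The same holds with $\epsilon$ and $\epsilon'$ exchanged. Uniformly over rules with nonpositive worst-case cost, we conclude that

$$|P_{\epsilon'}(A\in S)-P_\epsilon(A\in S)|=O_P\big(\sigma\sqrt{k^{1-c}}\big)=o_P(1).$$

**Conclusion.** If all heavy types are stable, so is the remaining type. By Lemma A.1, whp every rule with nonpositive worst-case cost has $\mathbb E_{\epsilon_0}r_A(Y)\le(1+\delta)\Gamma+\delta$. With (17), this gives $V(C)\ge-\sigma(\Gamma+O(\delta))$ with probability at least $1-2\delta-o(1)$. Letting $\delta\to0$ proves Theorem 3.2. ∎
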